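# Sharp Oracle Inequality for Leave-One-Out Cross-Validation in Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When leave-one-out cross-validation chooses the number of neighbors in nearest neighbor regression, the known distribution-free guarantees have a remainder of order $\sqrt{\log n/n}$, with a constant that depends on the dimension. The obstacle to a fast, dimension-free rate is that one observation can be a neighbor of all the others. We remove it with a Bennett-type inequality based on an ordered fractional cover of the neighbor graph. For bounded responses and any covariate distribution on any space, the selected rule has excess risk at most $1+\eta$ times that of the best rule for the observed sample, plus $O(\log n/(\eta n))$. If the metric is also selected among $N$ candidates, the remainder at confidence $1-\delta$ is $O(t\log(en/t)/(\eta n))$, where $t=\log(eN/\delta)$. For fixed $\eta$, a matching lower bound shows that this order is optimal in $n$, $N$ and $\delta$. We apply the result to metric learning.

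## 1 Introduction

The $k$-nearest neighbor ($k$-NN) estimate is a basic method of nonparametric regression [10]. Its accuracy depends on $k$ and on the metric. Both are commonly chosen by leave-one-out (LOO) cross-validation, after which the chosen rule is fitted to the whole sample.

Fast rates are well understood for procedures that hold out a fixed fraction of the data. With $M$ candidates, the selected rule is within a factor $1+\eta$ of the best one, up to a remainder $O(\log M/(\eta n))$ [10, Ch. 7], [22]. These results concern rules fitted to the reduced sample, and they give nothing when one point is held out.

Much less is known for LOO. Li proved consistency and, under regularity conditions, asymptotic optimality for fixed designs [13, 14]. To our knowledge, the best finite-sample results are those of Györfi, Kohler, Krzyżak and Walk [10, Ch. 8] for random designs and Azadkia [1] for fixed designs. When all values of $k$ compete, both have remainder $C_d\sqrt{\log n/n}$ in $\mathbb R^d$. This can exceed the oracle risk, as it does for Lipschitz regression in one or two dimensions. Moreover, $C_d$ comes from Stone's cone-covering constant, which is exponential in $d$. This leaves a question.

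> **Q1**: *Does LOO for $k$-NN regression satisfy a distribution-free oracle inequality with a fast rate, and what is the optimal remainder?*

Shao and Wu [20] address a similar gap for multi-task learning with graph-dependent data. Their idea is to apply a variance-sensitive, Bennett-type bound to each block of a fractional cover, and to recombine the blocks at the cost of a coloring parameter. Their theorem does not apply directly here. The neighbor graph is random, and LOO errors that share a neighbor are dependent. A point that is close to all others, called a *hub*, therefore makes the dependency graph complete. This leads to a second question.

> **Q2**: *Is there a Bennett-type inequality whose cost depends on how many variables each term reads, and not on how many terms read each variable?*

We answer both questions.

**Contributions.** Table 1 compares our results with earlier work.

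1. **New concentration inequalities.** We extend the fractional cover method to graphs with hubs (Theorems 4 and 6) and to random neighbor graphs (Theorem 5).
2. **The optimal remainder.** We prove a dimension-free oracle inequality for ordinary LOO (Theorem 2) and a matching lower bound (Theorem 3).
3. **Application to metric learning.** LOO over all Mahalanobis metrics and all $k$ adapts to an unknown low-dimensional structure (Corollary 2).

**Table 1.** Remainders for fixed $\eta$ and fixed confidence.

| Ref. | Procedure | Remainder | Dimension-free | Full-sample rule |
|---|---|---|---|---|
| [10, Ch. 7], [22] | hold-out or multi-fold, $M$ rules | $\log M/n$ | yes | no |
| [10, Ch. 8] | LOO over $k$, random design | $\sqrt{\log n/n}$ | no | yes |
| [1] | LOO over $k$, fixed design | $\sqrt{\log n/n}$ | no | LOO fits |
| This paper | LOO over $k$, random design | $\log n/n$, optimal | yes | yes |
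| This paper | LOO over $k$ and $N\ge2$ metrics | $\frac{\log N}{n}\log\frac{n}{\log N}$, optimal | yes | yes |

### 1.1 Related Work

**Concentration inequalities.** Janson [12] used fractional covers for dependent sums. Bennett-type versions were developed in [18, 20]. We follow their plan, but use none of their theorems as a black box. Our recombination step is an ordered form of Finner's inequality [8] and of the entropy argument of [9], both of which require every variable to be read by few terms. The order is a version of the smallest-last order from graph coloring [15]. We also use the entropy method for self-bounding functions [3, 16], decoupling by a random subset (see [19]), and relative entropy on the selectors of a double sample [21].

**Generalization.** Exponential bounds for the LOO error of nearest neighbor classifiers appear in [4, 6], with dimension-dependent constants. Bax, Weng and Tian [2] give a dimension-free bound of order $\sqrt{(k+\log n)/n}$ for a different estimator. Maurer [17] observed that a hub can prevent LOO statistics from concentrating around their means, and our lower bound uses the same star geometry. Conn and Li [5] analyze multi-fold selection of bandwidth matrices for kernel regression. Recent work on $k$-NN regression without Stone's geometric bound concerns consistency [11].

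## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a vector, $|\cdot|$ is the Euclidean norm. For $x\in\{\pm1\}^V$, the point $x^{(j)}$ is $x$ with coordinate $j$ flipped.

### 2.1 Dependency Graph

Consider a sum indexed by a finite set $V$. Term $i$ reads its own variable and the variables in a set $B_i\subseteq V\setminus\{i\}$. This defines a directed graph with an arc from $i$ to each $j\in B_i$.

**Definition 1 (Ordered fractional cover).** Given a linear order on $V$, put $F_i=\{j\in B_i:j>i\}$. These sets form an *ordered fractional cover of load $\chi$* if every vertex lies in at most $\chi$ of them.

Giving each $F_i$ weight $1/\chi$ then puts total weight at most one on each vertex. By the next lemma, the load can be bounded by the maximum out-degree, whatever the in-degrees are.

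**Lemma 1 (proof in Appendix C.1).** *If a nonnegative matrix $(w_{ij})_{i,j\in V}$ has row sums at most $\chi$, then $V$ can be ordered so that $\sum_{i<j}w_{ij}\le\chi$ for every $j$.*

**Definition 2 ($k$-sensitive function).** A function $G:\{\pm1\}^V\to[0,1]$ is *$k$-sensitive* if:

1. $|G(x)-G(x^{(j)})|\le1/k$ for all $x$ and $j$;
2. there is $s\in\{\pm1\}^V$ such that, for every $x$, at most $k$ indices $j$ satisfy both $x_j=s_j$ and $G(x)\ne G(x^{(j)})$.

Both properties are preserved when some coordinates are fixed.

### 2.2 Problem Setting

Let $(X_i,Y_i)_{i\in[n]}$, $n\ge2$, be i.i.d. in $\mathcal X\times[0,1]$, where $\mathcal X$ is any measurable space. Let $\mu$ be the law of $X_1$. Put $m(x)=\mathbb E[Y_1\mid X_1=x]$ and $\xi_i=Y_i-m(X_i)$.

Let $\mathcal D$ be a family of measurable dissimilarities $\rho:\mathcal X^2\to\mathbb R$. Neither symmetry nor the triangle inequality is needed. If $\mathcal D$ is uncountable, we assume as usual that suprema over it are measurable.

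For $\theta=(\rho,k)\in\mathcal D\times[n-1]$, let $f_\theta(x)$ be the average of $Y_j$ over the $k$ indices with the smallest $\rho(x,X_j)$. Ties are broken by index. Let $f_\theta^{\setminus i}$ be the same rule fitted without observation $i$. The LOO score and the excess risk are

$$
\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-f_\theta^{\setminus i}(X_i)\big)^2,
\qquad
\mathcal E(\theta)=\int(f_\theta-m)^2\,d\mu .
$$

Both depend on the sample. Given a candidate set $\Theta\subseteq\mathcal D\times[n-1]$, let $\hat\theta$ be any minimizer of $\mathrm{CV}$ over $\Theta$.

**Definition 3 (Ranking number).** The family $\mathcal D$ has *ranking number at most $N$* if, for all $x_1,\dots,x_{2n}\in\mathcal X$, the array

$$
\big(\operatorname{sgn}(\rho(x_a,x_b)-\rho(x_a,x_{b'}))\big)_{a,b,b'\in[2n]}
$$

takes at most $N$ values as $\rho$ ranges over $\mathcal D$.

For a finite family one can take $N=|\mathcal D|$.

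## 3 Main Results

We state the risk bounds first and then the concentration inequalities behind them. Appendix B shows how the proofs fit together.

### 3.1 Risk Bounds for Leave-One-Out Cross-Validation

Let $\mathcal D$ have ranking number at most $N$. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$, and put

$$
t=\log(eN/\delta),\qquad L=\log(en/t).
$$

We assume $t\le n$. At $t=n$ the remainders below already have constant order.

**Theorem 1 (The base bound, proof in Appendix C.6).** *With probability at least $1-\delta$, every $\theta=(\rho,k)\in\mathcal D\times[n-1]$ satisfies*

$$
\Big|\mathrm{CV}(\theta)-\frac1n\sum_{i=1}^n\xi_i^2-\mathcal E(\theta)\Big|
\le\eta\,\mathcal E(\theta)+C\Big(1+\frac Lk\Big)\frac{t+\log k}{\eta n}.
$$

**Remark.** The term $\frac1n\sum_i\xi_i^2$ is common to all candidates, so it does not affect the selection. The factor $1+L/k$ is at most $2$ once $k\ge L$.

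**Theorem 2 (Oracle inequality, proof in Appendix C.6).** *With probability at least $1-\delta$,*

$$
\mathcal E(\hat\theta)\le(1+\eta)\inf_{\theta\in\Theta}\mathcal E(\theta)+\frac{C\,t\log(en/t)}{\eta n}.
$$

The classical problem has a single metric, so $N=1$.

**Corollary 1 (Choice of $k$, proof in Appendix C.6).** *Fix $\rho$, and let $\hat k$ minimize the LOO score over $[n-1]$. Then*

$$
\sqrt{\mathbb E\,\mathcal E(\hat k)}\le\sqrt{\mathbb E\min_k\mathcal E(k)}+C\sqrt{\frac{\log(en)}n}.
$$

*If $n\min_k\mathcal E(k)/\log n\to\infty$ in probability, then $\mathcal E(\hat k)/\min_k\mathcal E(k)\to1$ in probability.*

**Remark.** Since $\mathcal E\le1$, squaring recovers the remainder $\sqrt{\log n/n}$ of [10], now with an absolute constant. The second statement gives asymptotic optimality with no condition on dimension, density or smoothness.

**Theorem 3 (A matching lower bound, proof in Appendix C.7).** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$ be an integer, let $\delta\le1/2$, and suppose $t=\log(eN/\delta)\le n/C_0$. There are a distribution and a family $\mathcal D$ of $N$ dissimilarities such that, for $\Theta=\mathcal D\times[n-1]$, with probability greater than $\delta$,*

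$$
\min_{\theta\in\Theta}\mathcal E(\theta)=0
\qquad\text{and}\qquad
\mathcal E(\hat\theta)\ge\frac{t\log(n/t)}{1280\,n}.
$$

*Each dissimilarity is the Euclidean distance on a group of coordinates. For $N=1$ it is the ordinary Euclidean distance.*

**Remark.** The oracle risk is zero here. So the order of the remainder in Theorem 2 cannot be improved even if $1+\eta$ is replaced by an arbitrarily large constant. This answers Q1.

### 3.2 Proof Techniques: New Concentration Inequalities for Graphs with Hubs

We begin with a bound for one block.

**Lemma 2 (Block bound, proof in Appendix C.2).** *Let $G$ be $k$-sensitive. Under the uniform measure, for $|\lambda|\le k/24$,*

$$
\log\mathbb E\,e^{\lambda(G^2-\mathbb EG^2)}\le\frac{32\lambda^2}{k}\,\mathbb EG^2 .
$$

An ordered fractional cover combines the blocks. With hubs, a sum need not be close to its mean, so we compare it with a second sum that reads the same variables.

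**Theorem 4 (A Bennett-type inequality with hubs, proof in Appendix C.3).** *Let $\varepsilon$ be uniform on $\{\pm1\}^V$, and let $\chi\ge k$. For each $i\in V$, let $G_{i,+}$ and $G_{i,-}$ be $k$-sensitive functions of $\varepsilon_{B_i}$, where $i\notin B_i$ and $|B_i|\le\chi$. Put*

$$
A=\sum_iG_{i,\varepsilon_i}^2,\qquad A'=\sum_iG_{i,-\varepsilon_i}^2 .
$$

*For $\eta\in(0,1]$ and $0\le\lambda\le\eta k/(2600\chi)$,*

$$
\mathbb E\exp\big(\lambda(A-(1+\eta)A')\big)\le1 .
$$

*The same holds with $A$ and $A'$ exchanged.*

**Remark.** This answers Q2. The cover costs $\chi$, and each block has scale $1/k$. For nearest neighbors $\chi$ will be of order $k+L$, which produces the factor $1+L/k$.

For $\theta=(\rho,k)$, define

$$
g_{\theta,i}=f_\theta^{\setminus i}(X_i)-m(X_i),\qquad
A_\theta=|g_\theta|^2,\qquad
\bar A_\theta=\sum_{i=1}^n\int(f_\theta^{\setminus i}-m)^2\,d\mu .
$$

**Theorem 5 (A uniform inequality for random neighbor graphs, proof in Appendix C.4).** *Fix $k\in[n-1]$ and $\eta\in(0,1]$, and let $N,t,L$ be as in Section 3.1. For $\lambda=c\eta/(1+L/k)$,*

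$$
\mathbb E\sup_{\rho\in\mathcal D}\exp\big(\lambda(A_\theta-(1+\eta)\bar A_\theta)\big)\le Ne^t .
$$

*The same holds with $A_\theta$ and $\bar A_\theta$ exchanged.*

It remains to control the correlation between the noise and the LOO fits.

**Theorem 6 (A localized inequality for the noise, proof in Appendix C.5).** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each with values in an interval of length one. Let $W$ be a matrix with zero diagonal and $\sum_j|W_{ij}|\le1$ for all $i$. Let $g=b+W\xi$, where $b\in\mathbb R^n$. For $\eta\in(0,1]$ and either sign,*

$$
\mathbb E\exp\Big(\frac\eta6\big(\pm\langle\xi,g\rangle-\eta|g|^2\big)\Big)\le1 .
$$

**Remark.** Nothing is assumed about the columns of $W$, and its operator norm can be of order $\sqrt n$. The Hanson–Wright argument of [1] needs a bound on that norm, which is where the dimension enters it.

## 4 Application to Metric Learning

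**Problem Setup.** Let $\mathcal X=\mathbb R^d$. Let $\mathcal D$ consist of all $\rho_M(x,x')=(x-x')^\top M(x-x')$ with $M$ positive semidefinite. We minimize the LOO score jointly over $M$ and $k\in[n-1]$.

**Theoretical Results.** The family is infinite, but its ranking number is at most $(en)^{Cd^2}$.

**Corollary 2 (Mahalanobis metrics, proof in Appendix C.8).** *For every $\eta\in(0,1]$,*

$$
\mathbb E\,\mathcal E(\hat\theta)\le(1+\eta)\,\mathbb E\inf_\theta\mathcal E(\theta)+\frac{Cd^2\log^2(en)}{\eta n}.
$$

*Suppose also that $|X_1|\le1$ and $m(x)=\phi(\Pi x)$, where $\phi$ is 1-Lipschitz and $\Pi$ is an orthogonal projection of rank $s\ge3$. Then, with $C_s$ depending only on $s$,*

$$
\mathbb E\,\mathcal E(\hat\theta)\le C_s\,n^{-2/(s+2)}+\frac{Cd^2\log^2(en)}n .
$$

The procedure knows neither $\Pi$ nor $s$, and it does not split the sample.

## 5 Discussion

**Unbounded responses.** Azadkia [1] allows sub-Gaussian noise. Our result extends to sub-Gaussian responses at the cost of one logarithm.

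**Corollary 3 (proof in Appendix C.8).** *Replace the assumption $Y_1\in[0,1]$ by $\mathbb P(|Y_1|>y)\le2e^{-y^2/\sigma^2}$ for all $y>0$. Then Theorem 2 holds with probability at least $1-2\delta$, with its remainder multiplied by $C\sigma^2\log(2n/\delta)$.*

**Scope of the lower bound.** Theorem 3 concerns fixed $\eta$, bounded responses and the best rule for the observed sample. Its dimension grows with $n$. We do not determine whether $L$ can be removed in a fixed dimension, or when the benchmark is the smallest expected risk.

## 6 Conclusion

We determined the optimal distribution-free remainder for LOO in $k$-NN regression. It has order $\log n/n$ for the choice of $k$ at fixed confidence, and order $t\log(en/t)/n$ in general. The proof combines Bennett-type block bounds through a fractional cover, ordered so that hubs add no cost.

## References

1. M. Azadkia. Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495, 2019.
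2. E. Bax, L. Weng, X. Tian. Speculate-correct error bounds for $k$-nearest neighbor classifiers. arXiv:1410.2500.
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. A. Celisse, T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR*, 2018.
5. D. Conn, G. Li. An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200, 2017.
6. L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.
7. D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
9. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Struct. Algorithms*, 2015.
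10. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
11. L. Györfi, V. Pestov, H. Walk, R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
12. S. Janson. Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms*, 2004.
13. K.-C. Li. Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.*, 1984.
14. K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 1987.
15. D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
16. A. Maurer. Concentration inequalities for functions of independent variables. *Random Struct. Algorithms*, 2006.
17. A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
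18. L. Ralaivola, M.-R. Amini. Entropy-based concentration inequalities for dependent variables. *ICML*, 2015.
19. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
20. X. Shao, G. Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv preprint, 2025.
21. T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
22. A. van der Vaart, S. Dudoit, M. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 2006.

## Appendix A: Background Knowledge

Facts (F1)–(F4) are standard; see [3]. Fact (F5) follows from negative association [7].

**(F1) Variational formula.** For bounded measurable $F$,

$$
\log\mathbb E_Pe^F=\sup_Q\{\mathbb E_QF-\mathrm{KL}(Q\|P)\}.
$$

**(F2) Chain rule and Pinsker's inequality.** Let $P=\bigotimes_jP_j$, and put

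$$
h_j=\mathbb E_Q\,\mathrm{KL}\big(Q(x_j\in\cdot\mid x_{<j})\,\|\,P_j\big).
$$

Then $\sum_jh_j=\mathrm{KL}(Q\|P)$. If $x_j$ is centered under $P$ and lies in an interval of length $l$, then $\mathbb E_Q\big[(\mathbb E_Q[x_j\mid x_{<j}])^2\big]\le l^2h_j/2$.

If $P$ is uniform on a cube and $F\subseteq\{j:j>i\}$, then

$$
\mathbb E_Q\,\mathrm{KL}\big(Q(x_F\in\cdot\mid x_{\le i})\,\|\,P_F\big)\le\sum_{j\in F}h_j .
$$

This follows from the chain rule, because conditioning reduces Shannon entropy.

**(F3) Logarithmic Sobolev inequality.** Write $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. On the uniform cube,

$$
\mathrm{Ent}(h^2)\le\frac12\sum_j\mathbb E\big(h(x)-h(x^{(j)})\big)^2 .
$$

**(F4) Hoeffding's bounds.** A centered variable $\xi$ in an interval of length one satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$. In particular, $\mathbb P(\mathrm{Bin}(\Delta,1/2)\le\Delta/4)\le e^{-\Delta/8}$.

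**(F5) Occupancy counts.** Throw balls independently into bins. Among a specified set of bins, the number that contain at most $r$ balls satisfies the usual multiplicative Chernoff bounds.

## Appendix B: A Big Picture of the Main Results

Expanding the square gives

$$
n\,\mathrm{CV}(\theta)-|\xi|^2=A_\theta-2\langle\xi,g_\theta\rangle. \tag{1}
$$

Lemmas 1 and 2 give Theorem 4. A double sample turns Theorem 4 into Theorem 5, which shows that $A_\theta$ is close to $\bar A_\theta$, and hence to $n\mathcal E(\theta)$. Lemma 1 and a second fractional cover give Theorem 6, which controls the last term of (1). Theorems 1 and 2 follow. The proof of Theorem 3 is separate.

## Appendix C: Proofs

### C.1 Proof of Lemma 1

Every principal submatrix has row sums at most $\chi$, so it has a column with sum at most $\chi$. Place the index of such a column last, delete it, and repeat. ∎

### C.2 Proof of Lemma 2

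Put $v=G^2$, $v_1=\min\{v,4/k^2\}$ and $v_2=v-v_1$. For now let $|\lambda|\le k/12$. Define $\psi(\lambda)=\log\mathbb Ee^{\lambda v_2}$, and let $\mathbb E_\lambda$ denote expectation under the density proportional to $e^{\lambda v_2}$.

Suppose $v_2(x)\ne v_2(x^{(j)})$. Then one of $G(x)$ and $G(x^{(j)})$ exceeds $2/k$, so $G(x)>1/k$. Therefore

$$
|v_2(x)-v_2(x^{(j)})|\le\frac{G(x)+G(x^{(j)})}k\le\frac{\min\{3G(x),2\}}k .
$$

For $h=e^{\lambda v_2/2}$, the mean value theorem gives

$$
\big(h(x)-h(x^{(j)})\big)^2\le\frac{9\lambda^2}{4k^2}e^{2|\lambda|/k}\,v(x)h(x)^2\le\frac{3\lambda^2}{k^2}\,v(x)h(x)^2 .
$$

Let $s$ be as in Definition 2. Each edge in direction $j$ has exactly one endpoint with $x_j=s_j$. So the right side of (F3) equals $\mathbb E\sum_{j:x_j=s_j}(h(x)-h(x^{(j)}))^2$, and this sum has at most $k$ nonzero terms. Since $\mathrm{Ent}(h^2)/\mathbb Eh^2=\lambda\psi'-\psi$, we obtain

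$$
\Big(\frac{\psi(\lambda)}\lambda\Big)'\le\frac3k\,\mathbb E_\lambda v . \tag{2}
$$

Also $\psi(\lambda)/\lambda\to\mathbb Ev_2$ as $\lambda\to0$.

*Case $\lambda<0$.* The density is a nonincreasing function of $v$, so $\mathbb E_\lambda v\le\mathbb Ev$. Integrating (2) gives $\psi-\lambda\mathbb Ev_2\le3\lambda^2\mathbb Ev/k$.

*Case $\lambda>0$.* We have $v_1=4/k^2$ wherever $v_2>0$. Using $e^y-1\le ye^y$,

$$
\mathbb E[v_1e^{\lambda v_2}]=\mathbb Ev_1+\frac4{k^2}\mathbb E[e^{\lambda v_2}-1]\le\mathbb Ev_1+\mathbb E[v_2e^{\lambda v_2}].
$$

Since $\mathbb Ee^{\lambda v_2}\ge1$, it follows that $\mathbb E_\lambda v\le\mathbb Ev_1+2\psi'$. Integrating (2) gives $\psi/\lambda-\mathbb Ev_2\le\frac3k(\lambda\mathbb Ev_1+2\psi)$. Rearranging,

$$
(1-6\lambda/k)(\psi-\lambda\mathbb Ev_2)\le6\lambda^2\,\mathbb Ev/k .
$$

In both cases, $\log\mathbb Ee^{\lambda(v_2-\mathbb Ev_2)}\le12\lambda^2\mathbb Ev/k$.

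Next, $|\lambda v_1|\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence $\log\mathbb Ee^{\lambda(v_1-\mathbb Ev_1)}\le\lambda^2\mathbb Ev_1^2\le4\lambda^2\mathbb Ev/k$.

For $|\lambda|\le k/24$, apply these two bounds at $2\lambda$ and use the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Theorem 4

Apply Lemma 1 to $w_{ij}=\mathbf 1\{j\in B_i\}$. This gives an ordered fractional cover $(F_i)$ of load $\chi$. Let $P$ be the uniform law, let $Q$ be any law, and put $H=\mathrm{KL}(Q\|P)$. Define $u_{i,\pm}=\mathbb E_P[G_{i,\pm}^2\mid\varepsilon_{<i}]\in[0,1]$ and

$$
a=\mathbb E_QA,\qquad a'=\mathbb E_QA',\qquad
\bar a=\mathbb E_Q\sum_iu_{i,\varepsilon_i},\qquad
\bar a'=\mathbb E_Q\sum_iu_{i,-\varepsilon_i}.
$$

**Step 1: combining the blocks.** Given $\varepsilon_{\le i}$, the function $G_{i,\varepsilon_i}$ is a $k$-sensitive function of $\varepsilon_{F_i}$. Its conditional second moment under $P$ is $u_{i,\varepsilon_i}$. Apply Lemma 2 and (F1) conditionally, and then use (F2). For $|z|\le k/24$,

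$$
z\,\mathbb E_Q\big[G_{i,\varepsilon_i}^2-u_{i,\varepsilon_i}\big]\le\frac{32z^2}k\,\mathbb E_Qu_{i,\varepsilon_i}+\sum_{j\in F_i}h_j .
$$

The cover gives $\sum_i\sum_{j\in F_i}h_j\le\chi H$. Put $r=32\chi H/k$. Summing over $i$ with $z=\pm\gamma k/32$ yields

$$
|a-\bar a|\le\inf_{0<\gamma\le1}(\gamma\bar a+r/\gamma)\le2\sqrt{r\bar a}+r .
$$

Thus $\sqrt a\le\sqrt{\bar a}+\sqrt r$ and $(\sqrt{\bar a}-\sqrt r)^2\le a+2r$. Hence $|\sqrt a-\sqrt{\bar a}|\le3\sqrt r$. The same argument gives $|\sqrt{a'}-\sqrt{\bar a'}|\le3\sqrt r$.

**Step 2: comparing the conditional means.** Let $\beta_i=\mathbb E_Q[\varepsilon_i\mid\varepsilon_{<i}]$. By (F2), $\sum_i\mathbb E_Q\beta_i^2\le2H$. Since $(u_{i,+}-u_{i,-})^2\le u_{i,+}+u_{i,-}$,

$$
|\bar a-\bar a'|=\Big|\mathbb E_Q\sum_i\beta_i(u_{i,+}-u_{i,-})\Big|\le\sqrt{2H(\bar a+\bar a')}.
$$

Therefore $|\sqrt{\bar a}-\sqrt{\bar a'}|\le\sqrt{2H}$.

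**Step 3: conclusion.** As $\chi\ge k$, the two steps give $|\sqrt a-\sqrt{a'}|\le36\sqrt{\chi H/k}$. Hence

$$
a-(1+\eta)a'\le\frac{2600\,\chi}{\eta k}\,H ,
$$

and likewise with $a$ and $a'$ exchanged. This holds for every $Q$, so (F1) proves the theorem. ∎

### C.4 Proof of Theorem 5

**Step 1: a double sample.** Draw i.i.d. observations $(X_j^s,Y_j^s)$ for $j\in[n]$ and $s\in\{\pm1\}$, and independent uniform signs $\varepsilon_j$. Use $(X_j^{\varepsilon_j},Y_j^{\varepsilon_j})_j$ as the sample. The unselected observations form an independent copy of it.

Fix the double sample and $\rho$. For each of the $2n$ *queries* $q=(i,s)$, put

$$
G_q(\varepsilon)=\big|f_\theta^{\setminus i}(X_i^s)-m(X_i^s)\big| .
$$

This function does not depend on $\varepsilon_i$. Define $A$ and $A'$ from these functions as in Theorem 4, so that $A=A_\theta$.

For the query $q$, sort the points $(j,s')$ with $j\ne i$ lexicographically by $(\rho(X_i^s,X_j^{s'}),j,s')$. The *list* of $q$ consists of the indices $j\ne i$ in order of first appearance. Call $j$ a *hit* for $q$ if $\varepsilon_j$ selects the earlier of its two points. The following holds because the selected points of earlier hits precede both points of $j$.

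> $(*)$ If $k$ hits precede $j$ in the list of $q$, then flipping $\varepsilon_j$ does not change $G_q$.

In particular, at most $k$ hits change $G_q$ when flipped.

The training sets before and after one flip share $n-2$ points. Both sets of $k$ nearest neighbors contain the nearest $k-1$ shared points. So a flip changes $G_q$ by at most $1/k$, and $G_q$ is $k$-sensitive.

**Step 2: reducing to short lists.** Let $\Delta=\lceil\max\{4k,16\log(4n/t)\}\rceil$. Start with $R=\emptyset$ and process each query once, in a fixed order:

1. Delete the current members of $R$ from the list of $q$. Cut the rest into consecutive blocks of length $\Delta$, followed by one shorter, possibly empty, block.
2. While the next block has length $\Delta$ and contains fewer than $k$ hits, add it to $R$.
3. Let $r_q$ be the number of blocks added. Let $B_q$ be the block at which the scan stops.

From now on $R$ denotes the final set. The transcript $\omega=(r_q)_q$ determines $R$, all added blocks and all $B_q$. Also $|R|=\Delta\sum_qr_q$.

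For a possible transcript $\omega$, let $E_\omega$ be the event that each added block has fewer than $k$ hits for the query that added it. This event depends only on $\varepsilon_R$. The added blocks are disjoint, so (F4) gives

$$
\mathbb P(E_\omega)\le e^{-|R|/8}.
$$

Let $G_q^\omega$ be obtained from $G_q$ by fixing every listed index outside $R\cup B_q$ to be a hit. Suppose $\varepsilon$ produces the transcript $\omega$. Then $E_\omega$ holds. Every index just fixed comes after $B_q$ in the list, and if there is such an index, then $B_q$ contains $k$ hits. By $(*)$, $G_q(\varepsilon)=G_q^\omega(\varepsilon)$ for all $q$.

**Step 3: summing over transcripts.** Each index in $R$ contributes at most one to $A$. Therefore, pointwise and for $\lambda\ge0$,

$$
e^{\lambda(A-(1+\eta)A')}\le\sum_\omega\mathbf 1_{E_\omega}\,e^{\lambda|R|}
\exp\Big(\lambda\sum_{i\notin R}\big[(G^\omega_{i,\varepsilon_i})^2-(1+\eta)(G^\omega_{i,-\varepsilon_i})^2\big]\Big).
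$$

Fix $\omega$ and condition on $\varepsilon_R$ only, so that the other signs remain uniform. The functions $G^\omega_{i,\pm}$ are $k$-sensitive and read only $(B_{i,+}\cup B_{i,-})\setminus R$. Theorem 4 applies with $V=[n]\setminus R$ and $\chi=2\Delta$.

Take $0\le\lambda\le\eta k/(5200\Delta)$, which is less than $1/16$. Using $e^{-\Delta/16}\le t/(4n)\le1/4$,

$$
\mathbb E_\varepsilon\,e^{\lambda(A-(1+\eta)A')}\le\sum_\omega e^{-|R|/16}\le\big(1-e^{-\Delta/16}\big)^{-2n}\le e^t . \tag{3}
$$

Since $\Delta/k\le C(1+L/k)$, the value of $\lambda$ in the theorem is admissible.

**Step 4: uniformity in $\rho$.** Given the double sample, the functions $A$ and $A'$ depend on $\rho$ only through the array in Definition 3. So (3) implies

$$
\mathbb E\sup_\rho e^{\lambda(A-(1+\eta)A')}\le Ne^t .
$$

Given the selected sample, $A'$ has conditional mean $\bar A_\theta$. Conditional Jensen's inequality proves the first claim. Exchanging $A$ and $A'$ throughout proves the second. ∎

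### C.5 Proof of Theorem 6

Order the indices by applying Lemma 1 to $(|W_{ij}|)$. Put $U_{ij}=W_{ij}\mathbf 1\{j>i\}$. All absolute row and column sums of $U$ are at most one. Hence $\|U\|_{\mathrm{op}}\le1$ and $\sum_iU_{ij}^2\le1$. Write

$$
g=p+U\xi,\qquad p_i=b_i+\sum_{j<i}W_{ij}\xi_j .
$$

Let $P$ be the law of $\xi$, and let $Q$ satisfy $H=\mathrm{KL}(Q\|P)<\infty$. For a random vector $z$, write $\|z\|=(\mathbb E_Q|z|^2)^{1/2}$.

**Step 1: a fractional cover.** A uniform random subset $T\subseteq[n]$ covers each index with weight $1/2$. With $y_i^T=\sum_{j\notin T}U_{ij}\xi_j$,

$$
\langle\xi,U\xi\rangle=4\,\mathbb E_T\sum_{i\in T}\xi_iy_i^T,
\qquad
\mathbb E_T\sum_{i\in T}(y_i^T)^2=\frac\Gamma8,
$$

where $\Gamma=|U\xi|^2+\sum_{i,j}U_{ij}^2\xi_j^2$.

For fixed $T$, condition on the variables outside $T$. By (F4), for every real $\lambda$,

$$
\mathbb E_P\exp\Big(4\lambda\sum_{i\in T}\xi_iy_i^T-2\lambda^2\sum_{i\in T}(y_i^T)^2\Big)\le1 .
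$$

Jensen's inequality over $T$ gives $\mathbb E_P\exp(\lambda\langle\xi,U\xi\rangle-\lambda^2\Gamma/4)\le1$. Using (F1) and optimizing $\lambda$,

$$
|\mathbb E_Q\langle\xi,U\xi\rangle|\le\sqrt{H\,\mathbb E_Q\Gamma}. \tag{4}
$$

**Step 2: localization.** Let $\beta_j=\mathbb E_Q[\xi_j\mid\xi_{<j}]$ and $\zeta=\xi-\beta$. By (F2), $\|\beta\|^2\le H/2$.

Under $Q$, the $\zeta_j$ are martingale differences. The variable $p_i$ depends only on $\xi_{<i}$, whereas $(U\zeta)_i$ involves only $\zeta_j$ with $j>i$. By orthogonality,

$$
\|p\|^2+\|U\zeta\|^2=\|g-U\beta\|^2\le(\|g\|+\|\beta\|)^2 . \tag{5}
$$

It follows that $\|U\xi\|\le\|g\|+2\|\beta\|$. Orthogonality also gives

$$
\sum_{i,j}U_{ij}^2\,\mathbb E_Q\xi_j^2=\|U\zeta\|^2+\sum_{i,j}U_{ij}^2\,\mathbb E_Q\beta_j^2\le(\|g\|+\|\beta\|)^2+\|\beta\|^2 .
$$

Thus $\sqrt{\mathbb E_Q\Gamma}\le\sqrt2\,\|g\|+\sqrt6\,\|\beta\|$.

**Step 3: conclusion.** We have $\mathbb E_Q\langle\xi,p\rangle=\mathbb E_Q\langle\beta,p\rangle$. By (4) and (5),

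$$
\begin{aligned}
|\mathbb E_Q\langle\xi,g\rangle|
&\le\|\beta\|(\|g\|+\|\beta\|)+\sqrt H\big(\sqrt2\,\|g\|+\sqrt6\,\|\beta\|\big)\\
&\le3\sqrt H\,\|g\|+3H\le\eta\|g\|^2+6H/\eta .
\end{aligned}
$$

Apply (F1). ∎

### C.6 Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Put $\alpha=\eta/5$. Given the covariates, $g_\theta=b+W\xi$, where $W_{ij}=1/k$ if $j$ is a LOO neighbor of $i$ and $W_{ij}=0$ otherwise. The $\xi_i$ are conditionally independent and centered, each in an interval of length one. For each $k$, at most $N$ pairs $(b,W)$ occur.

For each $k$, apply Markov's inequality to both forms of Theorem 5 and to both signs in Theorem 6, with $\alpha$ in place of $\eta$. For Theorem 6, also take a union bound over the $N$ pairs. Give each of these four statements failure probability $\delta/(8k^2)$. The total failure probability is less than $\delta$.

Put $r_k=C(1+L/k)(t+\log k)$. Outside the failure event, every $\theta=(\rho,k)$ satisfies

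$$
A_\theta\le(1+\alpha)\bar A_\theta+\frac{r_k}\alpha,\qquad
\bar A_\theta\le(1+\alpha)A_\theta+\frac{r_k}\alpha,\qquad
|\langle\xi,g_\theta\rangle|\le\alpha A_\theta+\frac{r_k}\alpha .
$$

These imply $|A_\theta-\bar A_\theta|\le\alpha\bar A_\theta+r_k/\alpha$ and $|\langle\xi,g_\theta\rangle|\le2\alpha\bar A_\theta+2r_k/\alpha$. By (1),

$$
\big|n\,\mathrm{CV}(\theta)-|\xi|^2-\bar A_\theta\big|\le\eta\bar A_\theta+25r_k/\eta .
$$

At each $x$, only $k$ deletions can change $f_\theta(x)$, each by at most $1/k$. Thus $\sum_i|f_\theta^{\setminus i}(x)-f_\theta(x)|\le1$, and $|\bar A_\theta-n\mathcal E(\theta)|\le2$. Substituting and dividing by $n$ proves the theorem. ∎

**Proof of Theorem 2.** The function $t\mapsto t\log(en/t)$ increases on $[1,n]$, so $tL\ge\log(en)$. Since $t,L\ge1$,

$$
(1+L/k)(t+\log k)\le t+\log n+tL+L\le4tL .
$$

Apply Theorem 1 with $\eta/3$. For every $\theta\in\Theta$, the inequality $\mathrm{CV}(\hat\theta)\le\mathrm{CV}(\theta)$ gives

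$$
(1-\eta/3)\,\mathcal E(\hat\theta)\le(1+\eta/3)\,\mathcal E(\theta)+\frac{CtL}{\eta n}.
$$

Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

**Proof of Corollary 1.** Replace $L$ by $\log(en)$ in Theorem 2. The resulting bound also holds for $t>n$, because $\mathcal E\le1$. Integrating the tail gives, for every $N$,

$$
\mathbb E\,\mathcal E(\hat\theta)\le(1+\eta)\,\mathbb E\inf_{\theta\in\Theta}\mathcal E(\theta)+\frac{C\log(eN)\log(en)}{\eta n}. \tag{6}
$$

For the first claim, set $N=1$ and use $\inf_{0<\eta\le1}(\eta a+r/\eta)\le2\sqrt{ar}+r$. For the second, fix $\eta$ and $\delta$ in Theorem 2, divide by $\min_k\mathcal E(k)$, and let $n\to\infty$. Then let $\eta$ and $\delta$ tend to zero. ∎

### C.7 Proof of Theorem 3

All $o(1)$ terms refer to $n/t\to\infty$, uniformly in $N$ and $\delta$. Put

$$
\ell=\tfrac12\log(n/t),\qquad\tau=t/40,\qquad u=\tau\ell,\qquad p=\ell/n,\qquad J=\lceil\tau e^\ell\rceil .
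$$

Then $u/t\to\infty$, while $Jp$, $u\ell/n$ and $np^2$ tend to zero.

**Step 1: the distribution.** The covariate consists of $N$ groups of coordinates. Each group lies in $\mathbb R^{J+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_J$.

- With probability $u/(4n)$, all groups are zero and $Y=1$.
- Otherwise $Y=0$ and the groups are independent. Each equals $\mathbf e_a$ with probability $p$ for each $a\in[J]$, and $\mathbf e_0$ with probability $1-Jp$.

Thus $Y=m(X)$. Let $\rho_s$ be the Euclidean distance in group $s$.

The number $S$ of observations at the origin satisfies $1\le S\le u/3$ with probability $1-o(1)$. Condition on their indices, with $S$ in this range. The $N$ groups of the remaining observations are independent.

**Step 2: every group has many singletons.** In one group, let $K_0$ and $K_1$ count the atoms among $\mathbf e_1,\dots,\mathbf e_J$ that hold zero observations and one observation, respectively. Then

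$$
\mathbb EK_0=J(1-p)^{n-S}=(1+o(1))\tau=o(u),
$$

$$
\mathbb EK_1=J(n-S)p(1-p)^{n-S-1}=(1+o(1))u .
$$

By (F5), with probability at least $1-3e^{-cu}$,

$$
K_0\le u/4\qquad\text{and}\qquad3u/4\le K_0+K_1\le2u. \tag{7}
$$

So $K_1\ge u/2$ in every group, except with probability at most $3Ne^{-cu}\le3\delta e^{t-cu}=o(\delta)$.

**Step 3: some group has no empty atom.** Let $\pi$ be the probability that $\mathbf e_0,\dots,\mathbf e_J$ are all occupied in a given group. Let $\Omega$ be the event that (7) holds in that group and at least $3n/4$ observations lie at $\mathbf e_0$. Then $\mathbb P(\Omega)=1-o(1)$.

Take an outcome in $\Omega$ with $K_0=r$. Move $r$ observations from $\mathbf e_0$ to the empty atoms, one to each. This gives at least $(n/2)^r$ distinct outcomes. Each has all atoms occupied, has at most $2u$ singletons, and is at least $p^r$ times as likely as the original.

The original outcome is recovered by naming $r$ singletons. So each new outcome arises from at most $(2u)^r/r!$ originals, and

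$$
\mathbb P(\Omega,K_0=r)\,(\ell/2)^r\le\pi\,\frac{(2u)^r}{r!}.
$$

Dividing by $(\ell/2)^r$ and summing over $r$ gives $\mathbb P(\Omega)\le\pi e^{4\tau}=\pi e^{t/10}$. Since $\delta\le1/2$, for large $n/t$,

$$
N\pi\ge(1-o(1))(\delta/e)^{1/10}\ge1.6\,\delta .
$$

Some group is therefore fully occupied with probability at least $1-e^{-1.6\delta}\ge1.1\,\delta$. For that group, $\mathcal E(\rho_s,1)=0$.

After the conditioning is removed, the conclusions of Steps 1–3 hold together with probability at least $(1.1-o(1))\delta>\delta$. We work on this event.

**Step 4: LOO rejects $k=1$.** When a singleton is left out, its nearest remaining observation is at the origin and has the opposite label. Hence $\mathrm{CV}(\rho_s,1)\ge u/(2n)$ for every $s$. On the other hand,

$$
\mathrm{CV}(\rho_s,n-1)=\frac{S(n-S)}{(n-1)^2}\le\frac u{3(n-1)}<\frac u{2n}.
$$

So every minimizer has $k\ge2$.

**Step 5: every rule with $k\ge2$ has large risk.** Suppose $2\le k\le2S$. At each singleton atom the prediction is $\min\{k-1,S\}/k\ge1/2$, while $m=0$. Thus

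$$
\mathcal E(\rho_s,k)\ge\frac u2\Big(1-\frac u{4n}\Big)\frac p4\ge\frac u{16n}.
$$

Suppose instead that $k>2S$. At the origin the prediction is $S/k<1/2$, while $m=1$. Again $\mathcal E(\rho_s,k)\ge u/(16n)$.

Finally, $u/(16n)=t\log(n/t)/(1280n)$. ∎

### C.8 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** The array in Definition 3 records the signs of at most $8n^3$ linear forms in $D=d(d+1)/2$ variables. By the standard count of faces of a hyperplane arrangement, $r$ such forms have at most $\sum_{j\le D}2^j\binom rj\le(2r+1)^D$ sign patterns. Hence $\log(eN)\le Cd^2\log(en)$, and (6) gives the first claim.

For the second claim, take $M=\Pi$. Let $R_k$ be the distance, after projection, from an independent test point to its $k$-th nearest neighbor. Conditioning on the covariates gives

$$
\mathbb E\,\mathcal E(\rho_\Pi,k)\le\frac1{4k}+\mathbb ER_k^2 .
$$

For $r\le2$, partition the $s$-dimensional unit ball into at most $C_sr^{-s}$ cells of diameter at most $r$. Among the $n+1$ points, at most $k$ per cell have fewer than $k$ other points in their cell. By exchangeability, $\mathbb P(R_k>r)\le\min\{1,C_sr^{-s}k/n\}$. Since $s\ge3$, integration gives $\mathbb ER_k^2\le C_s(k/n)^{2/s}$. Take $k=\lfloor n^{2/(s+2)}\rfloor$ and $\eta=1$. ∎

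**Proof of Corollary 3.** Clip the responses to $[-B,B]$, where $B=\sigma\sqrt{\log(2n/\delta)}$. With probability at least $1-\delta$, no observed response changes, so all fits and LOO scores are unchanged. Let $\tilde m$ be the regression function of the clipped response. Then

$$
\int(m-\tilde m)^2\,d\mu\le\mathbb E(|Y_1|-B)_+^2\le\int_0^\infty4y\,e^{-(B+y)^2/\sigma^2}\,dy\le\frac{\sigma^2\delta}n .
$$

Apply Theorem 2 to the clipped responses, rescaled to $[0,1]$, with parameter $\alpha=\eta/7$. Rescaling multiplies the remainder by $4B^2$. On both sides, pass between $\tilde m$ and $m$ using the triangle inequality in $L^2(\mu)$ and $(a+b)^2\le(1+\alpha)a^2+2b^2/\alpha$. The leading factor becomes $(1+\alpha)^3\le1+\eta$. The added terms are at most $C\sigma^2/(\eta n)$ and are absorbed in the remainder. ∎
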